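# The minimal width of the hawk-dove quasispecies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequences of length $L$ that play the hawk-dove game through an additive genotype-phenotype map form a quasispecies whose phenotypic width remains of order $L^{-1/2}$ as the mutation rate tends to zero. We determine how much of this stationary width survives for other maps. The population is infinite. The maps encode both pure strategies, and their neutral average lies below the Nash equilibrium $x^*$ by at least a small fixed gap. Within a small distance $\epsilon$ of the additive map, the least width is of order $1/(\sqrt L+\epsilon L)$. With interactions among at most $D$ loci, for fixed $D$ and a gap below $2^{-D}x^*$, it is of order $L^{-1+2^{-D}}$. With no further restriction it is asymptotic to $4\pi c(1-x^*)/[(c-1)L\ln L]$, where $c$ is the number of alleles per locus. Each lower bound is matched by an example.

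## Introduction

How much variation a population holds in the balance between mutation and selection is a basic question of evolutionary theory. In Eigen's quasispecies model [1], a single fitness peak collects the whole population as mutations become rare. Lässig, Tria and Peliti [2] found a different behaviour when fitness is the payoff of a game. Their sequences encode mixed hawk-dove strategies, with equal and additive contributions from $L$ loci. Selection weakens as the average strategy nears the Nash equilibrium $x^*$, and the standard deviation of the strategy tends to $[x^*(1-x^*)/L]^{1/2}$. They proposed that broad equilibria are generic near Nash points.

Their solution relies on the independence of the loci, which is lost under *epistasis*, that is, when the effect of an allele depends on the rest of the sequence. For fixed landscapes that are invariant under permutations of the loci, Hermisson *et al.* [3] obtained the variances of trait and fitness from a maximum principle, exact in several limits. Pairwise epistasis under stabilizing selection has been treated assuming linkage equilibrium [4]. These works compute the variance within given families of landscapes. A general constraint comes from the Cramér-Rao inequality, or "speed limit", for Markov processes [5] and for populations [6]. It bounds the rate of change of an observable in terms of a Fisher information, but does not tell how small that information can be.

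In this Letter we minimize the width of the hawk-dove quasispecies over genotype-phenotype maps, without any symmetry assumption. We require that both pure strategies be encoded and that mutation alone push the population a fixed distance away from $x^*$. The order $L^{-1/2}$ is then guaranteed under small perturbations of the additive map only if they are of size $O(L^{-1/2})$. If the required distance is small enough, pairwise epistasis can reduce the width to $L^{-3/4}$, three-locus epistasis to $L^{-7/8}$, and so on, and these exponents are optimal. No such map reduces it below an explicit multiple of $1/(L\ln L)$. The logarithm is the time that mutations need to erase the memory of a sequence.

## Genotypes and strategies

A genotype is a sequence $\sigma\in\{0,\dots,c-1\}^L$, with $c\ge2$. Each locus mutates at rate $\mu$ to one of the other alleles, chosen uniformly. With $m=\mu c/(c-1)$, the generator of this process is $mM$, where
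$$
Mf(\sigma)={\sum}'\Delta f\equiv\frac1c\sum_{\sigma'\sim\sigma}[f(\sigma')-f(\sigma)]
$$
and $\sigma'$ runs over the point mutants of $\sigma$. The symmetric operator $M$ redraws each locus uniformly at unit rate. Its eigenvalues are $0,-1,\dots,-L$, and its total jump rate is $d=L(c-1)/c$.

The genotype $\sigma$ plays hawk with probability $x(\sigma)\in[0,1]$. We write $q$ for the neutral average of $x$, taken with the uniform distribution $U$. In ref. [2], $a$ of the $c$ alleles code for hawk and the map is
$$
x_0(\sigma)=1-k(\sigma)/L,
$$
where $k$ counts the dove alleles. Its neutral average is $q_0=a/c>0$. We fix a gap $\delta>0$ with $q_0+\delta<x^*<1$. A mutational bias towards hawks is reduced to this case by exchanging $x$ with $1-x$.

A map is called *admissible* if it takes both values $0$ and $1$ and satisfies $q\le x^*-\delta$. A function has *order* $D$ if it is a sum of terms that each depend on at most $D$ loci. Below, $C$ denotes positive constants that may change from line to line. These, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $c,a,x^*,\delta$ and $D$.

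## Quasispecies equation

The dynamics of ref. [2], written for the genotype frequencies, is
$$
\partial_tp=mMp+\frac{\lambda L}{2x^*}(x-\bar x)(x^*-\bar x)\,p .
$$
Here $\lambda>0$ sets the payoff scale, $\bar x=\langle x\rangle$, and brackets denote averages with $p$. A stationary state obeys
$$
Mp+Vp=0,\qquad V=h(x-\bar x),\qquad h=\frac{\lambda L}{2x^*m}(x^*-\bar x). \tag{1}
$$

Thus $p$ is the positive eigenvector $p^{(h)}$ of $M+hx$. Summing its components shows that the eigenvalue is $\Lambda(h)=h\bar x(h)$. The function $\Lambda$ is convex and analytic, and for an admissible map $\Lambda/h$ tends to $0$ and $1$ as $h\to-\infty$ and $+\infty$. Hence $\bar x(h)$ increases strictly from $0$ to $1$, with $\bar x(0)=q$. It follows that eq. (1) has one solution, that $q<\bar x<x^*$, and that as $\mu\to0$ the solution converges to the state $p^{(h)}$ with $\bar x(h)=x^*$.

We work with this limit state, and call the standard deviation $w$ of $x$ in it the *width* of the map. For $x_0$ the state is binomial and $w^2=x^*(1-x^*)/L$ [2]. The infimum $w_{\min}$ of the width over admissible maps depends on which interactions are allowed. We shall prove three statements.

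(i) *Nearly additive maps.* Let $0\le\epsilon\le\delta/2$. Among admissible maps with $\max|x-x_0|\le\epsilon$,
$$
w_{\min}\asymp\frac1{\sqrt L+\epsilon L}. \tag{2}
$$
This order is attained by maps in which no mutation changes $x$ by more than $C/L$.

(ii) *Epistasis of finite order.* Fix $D\ge1$ and let $\delta<2^{-D}x^*$. Among admissible maps of order $D$, for large $L$,
$$
w_{\min}\asymp L^{-1+2^{-D}}. \tag{3}
$$
The lower bound holds without the condition $\delta<2^{-D}x^*$.

(iii) *General maps.* Among all admissible maps, as $L\to\infty$,
$$
w_{\min}=\frac{4\pi c\,(1-x^*)}{(c-1)\,L\ln L}\,[1+o(1)]. \tag{4}
$$

Some condition like admissibility is needed. A map with just the two values $0$ and $x^*+\epsilon$ has $w^2=\epsilon x^*$, which is arbitrarily small. If $q=x^*$, then $p=U$, and a map that is constant except on one hawk and one dove genotype has exponentially small width.

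## Fitness variance and mutational flow

For any positive distribution $p$, put
$$
V=-Mp/p,\qquad I=\langle V^2\rangle,\qquad \|f\|=\langle f^2\rangle^{1/2}.
$$
Since $\langle V\rangle=0$, the quantity $I$ is the variance of the fitness landscape that keeps $p$ stationary, in units $m=1$. It is also the Fisher information of the flow $e^{tM}p$ at $t=0$. The symmetry of $M$ gives $\langle Mf\rangle=-\langle Vf\rangle$, and hence the speed limit [5,6]
$$
|\langle Mf\rangle|\le\sqrt I\,\|f\|. \tag{5}
$$
Positivity of $p$ implies $V<d$. Evaluating this at a pure hawk, we find for the limit state of an admissible map
$$
\sqrt I=hw,\qquad 0<h<\frac d{1-x^*}. \tag{6}
$$

Examples will be obtained by choosing the population first. Suppose that, for some $h>0$, a positive distribution $p$ satisfies
$$
\max V=h(1-x^*),\qquad \min V=-hx^*. \tag{7}
$$
Then $x=x^*+V/h$ has minimum $0$ and maximum $1$. Its limit state is $p$, and its width is $\sqrt I/h$.

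Two of our examples are mixtures of binomial states. Let $p_t$ be the distribution reached under $M$ at time $t$, starting from the uniform distribution on $\{k=0\}$. With $z=e^{-t}$,
$$
p_t(\sigma)=(\xi/a)^Lb^{k(\sigma)},\qquad \xi=q_0+(1-q_0)z,\qquad b=q_0(1-z)/\xi .
$$
The ratio $b$ increases from $0$ to $1$ with $t$. Take $p=\int\rho(t)p_t\,dt$, where $\rho$ is a smooth probability density on an interval and vanishes at its ends. We write $\mathsf E[\,\cdot\,|k]$ for the average over $t$ with weight proportional to $\rho(t)p_t(\sigma)$. Integration by parts gives $-Mp=\int\rho'p_t\,dt$. Together with Jensen's inequality, this yields
$$
V(k)=\mathsf E[\rho'/\rho\,|k],\qquad I\le\int\frac{\rho'^2}{\rho}\,dt. \tag{8}
$$
The frequencies of single genotypes in the classes $k+1$ and $k$ have the ratio $B_k=\mathsf E[b|k]$. Therefore we also have
$$
V(k)=u_k(1-B_k)-v_k(B_{k-1}^{-1}-1), \tag{9}
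$$
where $u_k=(1-q_0)(L-k)$, $v_k=q_0k$, and terms with a zero coefficient are omitted.

## Nearly additive maps

Apply eq. (5) to $f=x_0-x^*$. We have $Mf=q_0-x_0$, so that $|\langle Mf\rangle|\ge\delta-\epsilon\ge\delta/2$, while $\|f\|\le w+\epsilon$. By eq. (6),
$$
w(w+\epsilon)\ge\frac1{CL}.
$$
This is the lower bound in eq. (2).

For $\epsilon\le L^{-1/2}$, the map $x_0$ attains it. For larger $\epsilon$, take the mixture in which $z$ has the density
$$
\nu(z)=\frac2r\sin^2\frac{\pi(z-s)}r,\qquad s\le z\le s+r .
$$
Here $r$ is small, and $s$ lies in a fixed small neighbourhood of the point $z^*\in(0,1)$ where $\xi=x^*$. Since $\rho'/\rho=-1-z\nu'/\nu$, eq. (8) gives $I\le2+8\pi^2/r^2$.

Every $B_k$ is within $O(r)$ of the value of $b$ at $z=s$. Inserting this in eq. (9), we obtain, uniformly in $k$,
$$
V=h_s(x_0-\xi)+O(rL),\qquad h_s=L(1-b)(1-q_0+q_0/b)\asymp L,
$$
with $b$ and $\xi$ evaluated at $z=s$. The ratio $-\min V/(\max V-\min V)$ is thus $\xi+O(r)$. It is continuous in $s$, so it equals $x^*$ for some $s=z^*+O(r)$. For this $s$, eq. (7) holds with $h=h_s[1+O(r)]$, and the resulting map is $x=x_0+O(r)$. Choose $r$ to be a sufficiently small constant times $\epsilon$. Then $x$ is admissible, lies within $\epsilon$ of $x_0$, and has $w\le C/(\epsilon L)$.

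It remains to bound the mutational effects. Given $k$, the density of $z$ is proportional to $\nu(z)\xi^{L-k}(1-z)^k$. Its logarithm has second derivative at most $-(1-q_0)^2L$. The Brascamp-Lieb inequality [7] states that if a log-density on an interval has second derivative at most $-\gamma<0$, then $\operatorname{Var}g\le\sup g'^2/\gamma$ for smooth $g$. Hence
$$
B_{k+1}-B_k=\operatorname{Var}(b|k)/B_k=O(1/L).
$$
Equation (9) now gives $V(k+1)-V(k)=O(1)$, so a mutation changes $x$ by $O(1/L)$. This proves (i).

Small effects cannot bring the width below order $1/L$. Indeed, suppose that no mutation changes an admissible map $x$ by more than $K/L$. Coupling two sequences through the same redrawings gives $|e^{tM}x-q|\le Ke^{-t}$. The function $f=\int_0^\infty(e^{tM}x-q)\,dt$ therefore satisfies $|f|\le K$ and $Mf=q-x$. Equations (5) and (6) yield $w\ge\delta(1-x^*)/(Kd)$.

## Epistasis of finite order

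A function $f$ of order $D$ obeys, at every genotype,
$$
{\sum}'|\Delta f|\le4D^2\max|f|. \tag{10}
$$
For two alleles such a bound is given in ref. [8], and the same argument applies here. Fix $\sigma$. Independently at each locus, make each substitution having $\Delta f>0$ with probability $t/c$, where $0\le t\le1$. The expected value of $f$ is a polynomial in $t$ of degree at most $D$, with derivative ${\sum}'(\Delta f)_+$ at $t=0$. By Markov's inequality for polynomials, this derivative is at most $2D^2$ times the maximum modulus on $[0,1]$. Treating $-f$ in the same way gives eq. (10). In particular, $Mf$ is bounded by $C\max|f|$, and it again has order $D$.

The main step is an interpolation inequality. *For every positive distribution $p$ and every $f$ of order $D$ with $|f|\le1$,*
$$
\|Mf\|^2\le CJ\,\|f\|,\qquad J=1+\sqrt I. \tag{11}
$$

To prove it, put $g=Mf$, $G=\|g\|$ and $\eta=(J\|f\|)^{1/2}$. We must show $G\le C\eta$, and may assume $G\ge\eta>0$. By eq. (10), the functions $g$, $Mg$ and ${\sum}'|\Delta g|$ are bounded by $C$. Average the identities
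$$
M(fg)=g^2+fMg+{\sum}'\Delta f\Delta g,\qquad M(g^2)=2gMg+{\sum}'(\Delta g)^2,
$$
and use eq. (5) on their left-hand sides. This gives
$$
G^2\le C\eta^2+\Big\langle{\sum}'|\Delta f\Delta g|\Big\rangle,\qquad \Big\langle{\sum}'(\Delta g)^2\Big\rangle\le CJG. \tag{12}
$$

We separate the jumps of $f$ at the scale $\ell=\eta/J$, for which $\|f\|=\ell\eta$. Let $\varphi(\zeta)=\zeta^2$ for $|\zeta|\le2\ell$, and $\varphi(\zeta)=4\ell(|\zeta|-\ell)$ otherwise. This function is convex, with $0\le\varphi\le4\ell|\zeta|$ and $|\varphi'|\le2|\zeta|$. The remainder
$$
\varphi(\zeta+\Delta)-\varphi(\zeta)-\varphi'(\zeta)\Delta
$$
is never negative. If $|\zeta|\le\ell$, it equals $\Delta^2$ for $|\Delta|\le\ell$, and by convexity it is at least $\ell|\Delta|$ for $|\Delta|>\ell$. Using eq. (5) once more,
$$
\begin{aligned}
\Big\langle\mathbf 1_{|f|\le\ell}{\sum}'\min\{(\Delta f)^2,\ell|\Delta f|\}\Big\rangle
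&\le\langle M\varphi(f)-\varphi'(f)g\rangle\\
&\le4\ell J\|f\|+2G\|f\|\le6\ell\eta G .
\end{aligned} \tag{13}
$$

The mixed term in eq. (12) now splits into three parts.

- Genotypes with $|f|>\ell$ have total frequency at most $\|f\|^2/\ell^2=\eta^2$, and contribute at most $C\eta^2$.
- On the other genotypes, jumps with $|\Delta f|>\ell$ contribute at most $C\eta G$, by eq. (13) and $|\Delta g|\le C$.
- The remaining jumps contribute at most $(6\ell\eta G)^{1/2}(CJG)^{1/2}\le C\eta G$, by the Cauchy-Schwarz inequality and eqs. (12) and (13).

Thus $G^2\le C\eta^2+C\eta G$, which proves eq. (11).

Now let $x$ be admissible and of order $D$, and put $y=x-x^*$. Applying eq. (11) successively to constant multiples of $y,My,\dots,M^{D-1}y$, we find
$$
\|M^jy\|\le CJ(w/J)^{2^{-j}}\le CJ(w/J)^{2^{-D}},\qquad 0\le j\le D,
$$
since $w\le1\le J$. The function $y$ contains only eigenmodes of $M$ with eigenvalues $0,\dots,-D$. Therefore
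$$
\prod_{j=1}^D(1+M/j)\,y=q-x^*.
$$
Taking norms gives $\delta\le CJ(w/J)^{2^{-D}}$, that is, $wJ^{2^D-1}\ge1/C$. By eq. (6), $J\le C(1+Lw)$. If $Lw\le1$, we obtain $w\ge1/C$. Otherwise we obtain $w^{2^D}L^{2^D-1}\ge1/C$. In both cases the lower bound in eq. (3) follows.

For $D=1$ the bound is attained by $x_0$. For $D\ge2$ we use a product $p=p_1p_2$ over two groups of loci, so that $V=V_1+V_2$. The first group will produce the doves and the second the hawks.

Let $j$ be the number of nonzero letters among the first $D$ loci. Give each configuration of these loci the weight $p_1\propto\theta^{1-2^j}$, with $\theta\ge1$. Then
$$
V_1(j)=(D-j)\Big(1-\frac1c\Big)\big(1-\theta^{-2^j}\big)-\frac jc\big(\theta^{2^{j-1}}-1\big).
$$
We have $V_1(j)^2\le C\theta^{2^j}$. Each class therefore contributes $O(\theta)$ to the variance, and $\langle V_1^2\rangle\le C\theta$.

On the other $n=L-D$ loci, let $S$ be the number of letters $0$ minus the number of letters $1$, and put $W=S^2/(64n)$. This function has order two. Let $p_2$ be the normalized positive eigenvector of $M+W$ on these loci, so that $V_2=W-\langle W\rangle$.

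The peak of $W$ is too narrow to attract the population. To see this, note that $MS=-S$ and $|\Delta S|\le2$. Hence $M(S^2)\le-2S^2+4n$ and $|\Delta(2W)|\le(|S|+1)/(8n)\le1$. The inequality $e^\zeta-1\le\zeta+\zeta^2$, valid for $|\zeta|\le1$, gives
$$
e^{-2W}Me^{2W}\le\frac{-2S^2+4n}{32n}+\frac{S^2+1}{32n}\le1-2W .
$$
Since $V_2\le W$, it follows that
$$
0=\langle(M+V_2)e^{2W}\rangle\le\langle(1-W)e^{2W}\rangle .
$$
As $W^2\le(W-1)e^{2W}+C$ for $W\ge0$, we conclude that $\langle W^2\rangle\le C$.

The landscape $V$ thus has order $D$ and $I\le C\theta$. Uniformly in $\theta\ge1$,
$$
\max V=\frac n{64}+O(1),\qquad \min V=-\frac Dc\,\theta^{2^{D-1}}+O(1).
$$
For large $L$, continuity provides a value of $\theta$ for which eq. (7) holds, with $h\asymp\theta^{2^{D-1}}\asymp L$. The corresponding map has
$$
w\le C\sqrt\theta/L\le CL^{-1+2^{-D}}.
$$
Finally, the uniform average of $V_2$ is $O(1)$, and $V_1\le D$ everywhere. The class $j=D$ has uniform weight $(1-1/c)^D\ge2^{-D}$, and on it $V_1=-hx^*+O(1)$. Hence $q\le x^*-2^{-D}x^*+O(1/L)$, and the map is admissible for large $L$. This proves (ii).

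## General maps

The lower bound in eq. (4) follows from a statement about arbitrary landscapes. *Fix $\beta>0$. For each $L$, let $p$ be a positive distribution and $A$ a set of genotypes, with $U(A)\ge\beta$ and $p(A)\to0$. Then*
$$
\liminf_{L\to\infty}\ \sqrt I\,\ln L\ge4\pi. \tag{14}
$$

Two known facts explain the constant. The mutation process mixes abruptly at the time $T_0=\frac12\ln L$ (see ref. [9] for two alleles). The least Fisher information of a density confined to an interval of length $T_0$ is $(2\pi/T_0)^2$, attained by a squared sine [10]. The proof connects the two by assigning a random lifetime to each sequence.

Let a sequence mutate under $M$, and kill it at rate $\kappa=R/T_0$ while it is in $A$. Here $R$ is fixed and $L$ is so large that $\kappa\le1$. The lifetime $\tau$ has survival probability $e^{tH}\mathbf 1$, where $H=M-\kappa\mathbf 1_A$.

We first bound its tail. Write a function as $g=\bar g+g_0$, with $\bar g$ its uniform average, and let $\|\cdot\|_U$ be the norm of $L^2(U)$. From $\beta\bar g^2\le2\|g\mathbf 1_A\|_U^2+2\|g_0\|_U^2$ and the unit spectral gap of $M$, we get
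$$
\|g\|_U^2\le\frac3\beta\big(\|g\mathbf 1_A\|_U^2+\|g_0\|_U^2\big)\le\frac3{\beta\kappa}\,(g,-Hg)_U .
$$
Thus $\|e^{tH}\mathbf 1\|_U\le e^{-\beta\kappa t/3}$. From any initial genotype, the law of the unkilled process at time $T_0$ has a density with respect to $U$ of squared norm $[1+(c-1)e^{-2T_0}]^L\le e^{c-1}$. Fix $\eta>0$ and put $T_1=(1+\eta)T_0$. Ignoring the killing before $T_0$ and using the Cauchy-Schwarz inequality, we obtain
$$
\Pr(\tau>T_1)\le e^{c-\beta R\eta/3}. \tag{15}
$$

Next define
$$
F(t)=\omega\tan\!\big[\omega\big(\min\{t,T_1\}-T_1/2\big)\big],\qquad \omega=\frac\pi{(1+2\eta)T_0}.
$$
We have $|F|\le C_\eta\omega$, where $C_\eta$ depends only on $\eta$. Moreover $F'=\omega^2+F^2$ for $t<T_1$, and $F'=0$ for $t>T_1$. With the initial genotype drawn from $p$, this implies
$$
\mathsf EF'(\tau)\ge\omega^2+\mathsf EF(\tau)^2-(1+C_\eta^2)\,\omega^2\Pr(\tau>T_1). \tag{16}
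$$

Our test function is $f(\sigma)=\mathsf E_\sigma F(\tau)$, the expectation for the initial genotype $\sigma$. It satisfies $f-F(0)=\int_0^\infty F'(t)\,e^{tH}\mathbf 1\,dt$. Applying $H$, and noting that $-He^{tH}\mathbf 1$ is the density of $\tau$, gives
$$
\mathsf E_\sigma F'(\tau)=-Mf+\kappa\mathbf 1_A\,[f-F(0)].
$$
Average this with $p$. By eq. (5) and $\|f\|^2\le\mathsf EF(\tau)^2$,
$$
\mathsf EF'(\tau)\le\frac I4+\mathsf EF(\tau)^2+2C_\eta\kappa\omega\,p(A). \tag{17}
$$
The terms $\mathsf EF(\tau)^2$ cancel between eqs. (16) and (17), and the last term of eq. (17) is $o(\omega^2)$. With eq. (15) we arrive at
$$
I\ge4\omega^2\big[1-(1+C_\eta^2)e^{c-\beta R\eta/3}-o(1)\big].
$$
Letting $L\to\infty$, then $R\to\infty$, and finally $\eta\to0$ proves eq. (14).

For an admissible map, take $A=\{x\le x^*-\delta/2\}$. The condition on $q$ gives $U(A)\ge\delta/2$, and Chebyshev's inequality gives $p(A)\le4w^2/\delta^2$. It suffices to consider maps no wider than $x_0$, and for these $p(A)\to0$. Equations (6) and (14) then give
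$$
w\ge\frac{(4\pi-o(1))(1-x^*)}{d\,\ln L},
$$
which is the lower bound in eq. (4).

To attain it, we use the mixture $p=\int\rho\,p_t\,dt$ built with $a=1$, $q_0=1/c$ and
$$
\rho(t)=\frac2T\sin^2\frac{\pi t}T,\qquad 0\le t\le T=\tfrac12\ln L-\ln\ln L .
$$
By eq. (8), $I\le4\pi^2/T^2$. The function $\rho'/\rho$ decreases with $t$. Passing from $k$ to $k+1$ reweights $t$ by the increasing function $b$. Hence $V(k)$ is nonincreasing, and its extremes are
$$
V(0)=d(1-B_0),\qquad V(L)=-(L/c)(B_{L-1}^{-1}-1).
$$

Fix $s>0$, and regard $\xi$ as a function of $t$. Given $k=0$, the probability of $t\ge s$ is at most
$$
[\xi(s)/\xi(s/2)]^L\Big/\int_0^{s/2}\rho\,dt .
$$
This tends to zero, because the integral is of order $T^{-3}$ for fixed $s$. Given $k=L-1$, the weight of $t$ is proportional to $\rho\,\xi\,(1-e^{-t})^{L-1}$, with $1/c\le\xi\le1$. Once $T\ge4s$, the probability of $t\le s$ is therefore at most
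$$
2c\,[(1-e^{-s})/(1-e^{-2s})]^{L-1},
$$
which also tends to zero. Since $s$ is arbitrary, $B_0\to0$ and $B_{L-1}\to1$. Thus $V(0)=d-o(L)$, and $V\ge-o(L)$ everywhere. Put $h=V(0)/(1-x^*)$, so that $V>-hx^*$ for large $L$.

The map $x^*+V/h$ contains a pure hawk but no doves. We insert the doves in a region that the population hardly visits. Let $k_0=\lfloor d(1-e^{-T}/2)\rfloor$. Under $p_t$ with $t\le T$, the variable $k$ is binomial with mean at most $d(1-e^{-T})$, while under $U$ its mean is $d$. Since $de^{-T}\asymp\sqrt L\ln L$, Hoeffding's inequality gives
$$
p(k\ge k_0)+U(k\le k_0)\le2e^{-(\ln L)^2/C}. \tag{18}
$$

Let $\tilde p$ equal $p$ for $k\le k_0$ and solve $(M-hx^*)\tilde p=0$ for $k>k_0$. This boundary problem has a unique solution, which is positive and depends only on $k$. Since $(M-hx^*)p\le0$, the maximum principle gives $\tilde p\le p$.

The new landscape $\tilde V=-M\tilde p/\tilde p$ equals $V$ for $k<k_0$ and $-hx^*$ for $k>k_0$. At $k=k_0$, the only change in eq. (9) is that $B_{k_0}$ is replaced by a number in $(0,B_{k_0}]$. Hence
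$$
V(k_0)\le\tilde V(k_0)\le u_{k_0}=d/c+o(L)<V(0).
$$
After normalization, $\tilde p$ therefore satisfies eq. (7). The map $x=x^*+\tilde V/h$ vanishes for $k>k_0$. By eq. (18) it has $q\to0$, and so it is admissible for large $L$. Its fitness variance obeys
$$
\tilde I\le\frac{I+h^2\,p(k\ge k_0)}{1-p(k\ge k_0)}\le\frac{16\pi^2+o(1)}{(\ln L)^2}.
$$
With $w=\tilde I^{1/2}/h$, this proves (iii). It also shows that the constant in eq. (14) is optimal.

## Discussion

The broadness found in ref. [2] has a part that holds for every admissible map and a part that is due to additivity. The width never vanishes as $\mu\to0$, and eq. (4) is the best bound that holds for all of these maps. The scaled variance $Lw^2$, which is finite in the additive model, can however tend to zero with $L$. This happens already for pairwise epistasis, and for maps with small mutational effects that converge uniformly to the additive one.

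The lower bounds do not require the limit $\mu\to0$. In any stationary state of an admissible map we have $h<d/(1-x^*)$, and hence, by eq. (1),
$$
0<x^*-\bar x<\frac{2x^*}{1-x^*}\,\frac\mu\lambda .
$$
Once the right-hand side is below $\delta/4$, the same proofs apply with $x$ centred at $\bar x$. This condition involves neither $L$ nor the map.

Nor are the lower bounds in (ii) and (iii) special to two strategies. Consider any matrix game, with a map that encodes every pure strategy. Take a stationary state in which all the averages $\bar x_i$ are at least some fixed $\beta>0$, and one of them differs from its neutral value by at least $\delta$. Then $V=\sum_ih_ix_i$ with $\sum_ih_i\bar x_i=0$, and $V<d$ implies $|h_i|\le d/\beta$. If $w^2$ denotes the sum of the variances of the $x_i$, it follows that $\sqrt I$ is at most a constant times $Lw$. Applying our arguments to the displaced component gives the lower bounds of eqs. (3) and (4), with other constants.

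Equation (14) involves no game at all. If selection in a fixed landscape keeps all but a vanishing part of the population out of a fixed fraction of sequence space, the standard deviation of fitness at equilibrium is at least $(4\pi-o(1))\,m/\ln L$.

Our examples are extremal, and we make no claim about typical maps. Those for eq. (3) with $D\ge2$ and for eq. (4) contain mutations of large effect. The least width when small effects and a fixed order $D\ge2$ are imposed together is not determined here. We have also considered only stationary states of an infinite population, leaving aside their dynamical stability and the effects of sampling.
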